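\documentclass{amsart}

\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\D}{\mathcal{D}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\nn}{\mathfrak{N}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\epsilon}{\varepsilon}

\def\DBS{\operatorname{DBSCAN}}
\def\HDBS{\operatorname{HDBSCAN}}
\def\SHDBS{\operatorname{S-HDBSCAN}}
\def\core{\operatorname{core}}
\def\vol{\operatorname{vol}}
\def\Inf{\operatorname{Inf}}
\def\Rev{\operatorname{Rev}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{obs}[thm]{Observation}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\begin{document}

\title[Optimal subset sizes for reconstructing HDBSCAN*]{Optimal subset sizes for reconstructing HDBSCAN* from cluster boundaries}
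\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $\SHDBS^*$ algorithm of Garcia-Pulido and Samardzhiev assembles the $\HDBS^*$ hierarchy of a finite set in $\R^n$ from subsets, which it finds by clustering at increasing scales and deleting the interiors of clusters. We determine how small these subsets can be made on random data.

Take $N$ samples from any density that is positive and Lipschitz on some ball, and let the neighbour parameter $k$ exceed a constant. We prove that every choice of $t$ scales produces a subset with at least
$N\big(1/t+k^{-1/2}+(k/N)^{1/n}\big)$
points, up to logarithmic factors. In the plane this is never less than $N^{3/4}$. The bound persists when the scales depend on the data and the retained boundaries are thinned to almost the minimum.

For a class of densities we give explicit scales with which the unmodified algorithm attains the bound up to a factor $N^{o(1)}$.
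\end{abstract}

\maketitle

\section{Introduction}

Let $X\subset\R^n$, $n\geq2$, be a set of $N$ points and let $k\in\N$. At scale $\epsilon$, the algorithm $\DBS^*$ calls a point of $X$ \emph{core} if it has at least $k$ other points within distance $\epsilon$, and \emph{noise} otherwise. It forms clusters by linking core points at distance at most $\epsilon$. As $\epsilon$ varies the clusters form a hierarchy, from which $\HDBS^*$ selects its output \cite{Ester,Campello}.

Garcia-Pulido and Samardzhiev \cite{GS} showed that this hierarchy can be put together from subsets of $X$. Their algorithm, $\SHDBS^*$, runs through scales $\epsilon_1<\dots<\epsilon_t$. At each scale it clusters the surviving points, builds a graph on a neighbourhood of each cluster, and deletes all of the cluster except for a collar around its boundary. One more graph is built on the points that survive to the end. We call the vertex sets of these graphs \emph{pieces}, and the size of the largest piece the \emph{width}. The purpose of the method is to make the width small, but \cite{GS} proves no bound on it. In the largest experiment there, one nearest neighbour search still ranges over 85 million of the 125 million points, and the paper closes by raising the question of how best to choose the scales \cite[Section 7]{GS}.

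Other work on computing these clusterings exactly concerns running time, through faster algorithms \cite{dBGR,MH,WYGS} or conditional hardness \cite{GT}. We know of no previous bound on the width. Its worst case is uninformative, since nothing is ever deleted when $X$ lies on a line. We therefore take $X$ to be a sample from a density $f$, as is usual in the statistical theory of cluster trees \cite{CDKL}.

In this article we show that the best possible width is governed by
\begin{equation}\label{eqn:theta}
\Theta(t)=\frac1t+\frac1{\sqrt k}+\Big(\frac kN\Big)^{1/n}.
\end{equation}
Suppose that $f$ is positive and Lipschitz on some ball and that $k_0\leq k\leq N/\log^{2n}N$, for a constant $k_0$. We prove that, with probability tending to one, \emph{every} choice of $t$ scales gives width at least $cN\Theta(t)/\log^3N$, see Theorem~\ref{thm:lower}. For fixed $k\geq k_0$, some piece contains a constant fraction of the data, however many scales are used. For every $k$ in the range, some piece has at least $cN^{(n+1)/(n+2)}/\log N$ points. These bounds hold for any deletion rule that keeps the points within $(1+\eta)\epsilon_i$ of the noise, with $\eta>0$ fixed. The points within $\epsilon_i$ of the noise are needed in any case to preserve its nearest neighbours.

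We then show that the bound is attained. For a class of densities with any number of modes, we construct at most $t$ scales with which $\SHDBS^*$ has width at most $N\Theta(t)\exp(C\sqrt{\log N})$, see Theorem~\ref{thm:upper}. For these densities this answers the question of \cite{GS}, with width as the objective, up to a factor $N^{o(1)}$. In the plane the smallest width is $N^{3/4+o(1)}$, reached with about $\sqrt N$ neighbours and $N^{1/4}$ scales.

The last two terms of \eqref{eqn:theta} are familiar as the error of the $k$ nearest neighbour density estimate. It is therefore not surprising that many points lie near both core and noise points. The difficulty is to prove that they lie in a \emph{single cluster of the surviving points}, since deletions can break a cluster into many small ones. For the term $(k/N)^{1/n}$ we use a waist inequality for connected level sets, in the spirit of \cite{Karasev} (Section~\ref{sec:level}). For the term $k^{-1/2}$ we prove that the locations near both kinds of point percolate (Section~\ref{sec:perc}). The closest earlier results are those of Muirhead and Vanneuville on thickened zero sets and the near-critical window of smooth planar Gaussian fields \cite[Theorems 1.7 and 1.15]{MV}. The field that arises here is not smooth, and we adapt their method together with an inequality of Dewan and Muirhead \cite{DM}.

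\section{\texorpdfstring{$\DBS^*$ and $\SHDBS^*$}{DBSCAN* and S-HDBSCAN*}}

We write $d$ for Euclidean distance, $B_\epsilon(A)$ for the closed $\epsilon$-neighbourhood of a point or set $A$, and $v_n$ for the volume of the unit ball. If $Q$ is a cube, $aQ$ is the concentric cube with $a$ times its side. A set is \emph{$\epsilon$-connected} if any two of its points are joined by a finite sequence in the set with steps of length at most $\epsilon$.

\subsection{\texorpdfstring{$\DBS^*$}{DBSCAN*}}

For a finite $Y\subset\R^n$ and any $z\in\R^n$, let
\[
\core_k^Y(z)=\inf\{\epsilon\geq0:|Y\cap B_\epsilon(z)|>k\}.
\]
This satisfies $\core_k^Y(z)\leq\core_k^Y(z')+d(z,z')$, and it can only increase when points are removed from $Y$. A point $p\in Y$ is a \emph{core point} at scale $\epsilon$ if $\core_k^Y(p)\leq\epsilon$. The other points form the \emph{noise} $\NN(Y,\epsilon)$. The set $\D^*(Y,\epsilon)$ of \emph{clusters} consists of the maximal $\epsilon$-connected sets of core points.

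\subsection{\texorpdfstring{$\SHDBS^*$}{S-HDBSCAN*} and sweeps}

We recall the deletion rule of \cite[Definitions 4.1 and 5.3]{GS}, with $Y$ as the ambient set. Tile $\R^n$ by the standard grid of closed cubes of diameter $\epsilon/2$, and write $S^j=(2j+1)S$ for a cube $S$ of the grid. Let $\Gamma\in\D^*(Y,\epsilon)$. A cube $S$ is \emph{interior} to $\Gamma$ if every cube in $S^1$ meets $\Gamma$ and $Y\cap S^1\subset\Gamma$. The other cubes that meet $\Gamma$ are its \emph{boundary cubes}. With $\nn=\lceil\sqrt n\,\rceil-1+\lceil2\sqrt n\,\rceil$, set
\[
F(Y,\epsilon)=\NN(Y,\epsilon)\cup\bigcup\{\Gamma\cap S^{\nn}:\Gamma\in\D^*(Y,\epsilon),\ S\text{ a boundary cube of }\Gamma\}.
\]
$\SHDBS^*$ takes $X_1=X$ and $X_{i+1}=F(X_i,\epsilon_i)$. Our lower bounds apply to a wider class of procedures.

\begin{defn}\label{defn:sweep}
A \emph{sweep} of $X$ with \emph{margin} $\eta$ consists of scales $0<\epsilon_1<\dots<\epsilon_t$, $t\geq1$, and sets $X=X_1\supset\dots\supset X_{t+1}$ such that
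\begin{equation}\label{eqn:margin}
X_i\cap B_{(1+\eta)\epsilon_i}(\NN(X,\epsilon_i))\subset X_{i+1}\qquad(1\leq i\leq t).
\end{equation}
The \emph{pieces} of stage $i\leq t$ are the sets $X_i\cap B_{\epsilon_i}(\Gamma)$ with $\Gamma\in\D^*(X_i,\epsilon_i)$. The only piece of stage $t+1$ is $X_{t+1}$. The \emph{width} $W$ is the largest cardinality of a piece. We put $\epsilon_0=0$ and $\epsilon_{t+1}=\infty$.
\end{defn}

For $\SHDBS^*$ the pieces are the vertex sets of the graphs combined in \cite[Definitions 5.6 and 5.9]{GS}. Since the noise decreases with the scale, induction gives
\begin{equation}\label{eqn:noise_kept}
\NN(X,\epsilon_{i-1})\subset X_i
\end{equation}
in every sweep.

If $q\in\NN(X,\epsilon_i)$, every other point within $\epsilon_i$ of $q$ is one of its $k$ nearest neighbours. Barring ties, deleting such a point changes $\core_k(q)$. Thus \eqref{eqn:margin} with $\eta=0$ is forced on any procedure that preserves the noise and its core distances.

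We need three properties of $F$. The second is a version of \cite[Lemma 5.4]{GS} for locations outside $Y$.

\begin{lem}\label{lem:F}
Let $F=F(Y,\epsilon)$ and $K=\nn+4n$.
\begin{enumerate}
\item $Y\cap B_{3\epsilon/2}(\NN(Y,\epsilon))\subset F$.
\item If $d(z,Y)>\epsilon/2$, then $\core_k^F(z)=\core_k^Y(z)$.
\item If $p\in Y$ and every $z\in B_{K\epsilon}(p)$ satisfies $\core_k^Y(z)\leq\epsilon$ and $d(z,Y)\leq\epsilon/K$, then $p\notin F$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $y\in Y\setminus F$, let $\Gamma$ be its cluster and let $S$ be a cube containing $y$. No cube in $S^{\nn}$ is a boundary cube of $\Gamma$. The cube $S$ meets $\Gamma$, and so does every neighbour of an interior cube. Working outwards from $S$, we see that all cubes in $S^{\nn}$ are interior. Hence all cubes in $S^{\nn+1}$ meet $\Gamma$ and contain no other points of $Y$. The cubes containing $y$ cover a neighbourhood of $y$, and $\nn+1\geq3\sqrt n$. So for some $s>3\epsilon/2$,
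\[
Y\cap B_s(y)\subset\Gamma\quad\text{and}\quad B_s(y)\subset B_{\epsilon/2}(\Gamma).
\]
The first inclusion proves (1).

If $d(z,Y)>\epsilon/2$, the second inclusion shows that $z\notin B_s(y)$. It also shows that the point $z'\in[y,z]$ at distance $s$ from $y$ has $\core_k^Y(z')\leq3\epsilon/2$. Thus
\[
\core_k^Y(z)\leq d(z,y)-s+3\epsilon/2<d(z,y).
\]
No point within $\core_k^Y(z)$ of $z$ is therefore deleted, which proves (2).

In (3), let $S$ be a cube containing $p$, so that $S^{\nn+2}\subset B_{K\epsilon}(p)$. Since $\epsilon/K$ is at most half a side, every cube in $S^{\nn+2}$ meets $Y$. All points of $Y\cap S^{\nn+2}$ are core, and points in touching cubes are within $\epsilon$, so they lie in one cluster. Every cube in $S^{\nn+1}$ is interior to this cluster, and so $p\notin F$.
\end{proof}

A noise point of $X$ is a noise point of any subset that contains it. By (1) and induction, $\SHDBS^*$ is a sweep with margin $1/2$.

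\subsection{Random samples}

Fix $\eta>0$ and a probability density $f$ on $\R^n$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $n$, $\eta$ and $f$, and $N$ is large.

In the proofs, $X$ is a Poisson process with intensity $Nf$, and \emph{with high probability} means with probability $1-O(1/N)$. Since $\mathbb P(|X|=N)\geq c/\sqrt N$, such an event has probability $1-O(N^{-1/2})$ for a sample of exactly $N$ independent points. For $\lambda>0$ let
\[
h(\lambda)=\Big(\frac{k}{Nv_n\lambda}\Big)^{1/n}.
\]
Where $f=\lambda$, a ball of this radius contains $k$ points on average. The next estimate is standard, compare \cite[Lemma 4.1]{CDKL}.

\begin{lem}\label{lem:conc}
Fix a ball $\Omega'$ on which $f$ is bounded, a compact interval $I\subset(0,\infty)$ and $\theta\in(0,1)$. There is a constant $C_0$ with the following property. If $k\geq\log^2N$ and $\sigma=C_0\sqrt{(\log N)/k}$, then with high probability, for all $\lambda\in I$ and all balls $B=B_{h(\lambda)}(z)\subset\Omega'$:
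\begin{enumerate}
\item if $f\leq\lambda-\sigma$ on $B$, then $\core_k^X(z)>h(\lambda)$;
\item if $f\geq\lambda+\sigma$ on $B$, then $\core_k^X(z)\leq h(\lambda)$ and $d(z,X)\leq\theta h(\lambda)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\mu(B)=N\int_{B\cap\Omega'}f$. With high probability every ball $B\subset\Omega'$ satisfies
\[
\big||X\cap B|-\mu(B)\big|\leq C\big(\sqrt{\mu(B)\log N}+\log N\big).
\]
Indeed, Bernstein's inequality and a union bound give this for the intersections with $\Omega'$ of balls whose centre and radius lie on a bounded grid of mesh $1/N$. Any ball $B\subset\Omega'$ lies between two such sets whose measures differ by $O(1)$.

In (1) we have $\mu(B)\leq k-k\sigma/\lambda$, and in (2) we have $k+k\sigma/\lambda\leq\mu(B)\leq Ck$. This gives the claims about $\core_k^X$ when $C_0$ is large. In (2), the ball $B_{\theta h(\lambda)}(z)$ has measure at least $\theta^n\log^2N$, so it meets $X$.
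\end{proof}

\section{Finding large pieces using level sets}\label{sec:level}

In this section and the next we assume that $f$ is Lipschitz and bounded away from zero on an open ball $O$, and that $k\leq N/\log^{2n}N$. All sweeps have margin $\eta$.

We first give a condition on $X$ alone that forces every sweep to have a large piece. We then verify it along a connected level set of the core distance.

\subsection{Pinned locations}

\begin{lem}\label{lem:piece}
Consider stage $i$ of a sweep and a finite $\epsilon\in(0,\epsilon_i]$. Let $Z\subset\R^n$ be $\epsilon/2$-connected and contain $\nu$ points at mutual distance at least $3\epsilon$. Suppose that for each $z\in Z$ there is $p_z\in X$ with
\[
d(z,p_z)\leq\epsilon/4,\qquad\core_k^X(p_z)\leq\epsilon,\qquad X\cap B_\epsilon(p_z)\subset X_i.
\]
Then $W\geq k\nu$.
\end{lem}

\begin{proof}
The $p_z$ are core points of $X_i$ at scale $\epsilon$, and they form an $\epsilon$-connected set. Hence one piece of stage $i$ contains all the sets $X\cap B_\epsilon(p_z)$. Each has more than $k$ points, and $\nu$ of them are pairwise disjoint.
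\end{proof}

From now on, fix $r\in(0,1/4]$ with $(1+\eta)(1-r)\geq1+2r$.

\begin{defn}
A location $z\in\R^n$ is \emph{pinned} at scale $\epsilon$ if
\begin{enumerate}
\item there are $p,q\in X\cap B_{r\epsilon}(z)$ with $\core_k^X(p)\leq\epsilon\leq\core_k^X(q)$, and
\item every $y\in X\cap B_{2\epsilon}(z)$ has $\core_k^X(y)>(1-r)\epsilon$.
\end{enumerate}
\end{defn}

Whether $z$ is pinned depends only on $X\cap B_{3\epsilon}(z)$.

\begin{cor}\label{cor:pinned}
Suppose that an $\epsilon/2$-connected set of locations pinned at scale $\epsilon$ contains $\nu$ points at mutual distance at least $3\epsilon$. Then every sweep has $W\geq k\nu$.
\end{cor}

\begin{proof}
Choose $i$ with $\epsilon_{i-1}<\epsilon\leq\epsilon_i$. Let $z$ be pinned, with $p,q$ as in the definition, and let $y\in X\cap B_\epsilon(p)$. By Lemma~\ref{lem:piece}, it suffices to show that $y$ survives each stage $j<i$. If $\epsilon_j\leq(1-r)\epsilon$, then $y\in\NN(X,\epsilon_j)$. Otherwise we use $q\in\NN(X,\epsilon_j)$ and
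\[
d(y,q)\leq(1+2r)\epsilon\leq(1+\eta)\epsilon_j.
\]
In both cases \eqref{eqn:margin} applies.
\end{proof}

\subsection{A large connected level set}

\begin{lem}\label{lem:waist}
Divide a cube into $M^n$ congruent closed cubical cells, and let $\phi$ be a real function on their vertices. There are $\lambda\in\R$ and a family $\WW$ of at least $M^{n-1}/(2n)$ cells, with connected union, such that each cell of $\WW$ has a vertex where $\phi\leq\lambda$ and a vertex where $\phi\geq\lambda$.
\end{lem}

\begin{proof}
Triangulate the cells compatibly without adding vertices, and extend $\phi$ linearly. Collapsing each component of each level set to a point gives the Reeb graph of $\phi$. It is a finite tree because the cube is simply connected \cite[Section VI.4]{EH}. Push the normalised volume forward to this tree, and choose a point whose removal leaves components of measure at most $1/2$. (A minimiser of the mean distance has this property.) The preimage $\Sigma$ of this point is a component of some level set $\{\phi=\lambda\}$. Let $\WW$ consist of the cells that meet $\Sigma$. Only the bound on $|\WW|$ remains to be proved, and we may assume that $|\WW|\leq M^n/4$.

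Each component of the union of the other cells avoids $\Sigma$, so it has at most $M^n/2$ cells. Adding components one at a time, we obtain a family of between $M^n/4$ and $3M^n/4$ cells. By the edge isoperimetric inequality for the grid \cite{BL}, any family of this size shares at least $M^{n-1}$ facets with cells outside it. Here those outside cells belong to $\WW$, and each has $2n$ facets.
\end{proof}

\begin{prop}\label{prop:surface}
If $k\geq\log^2N$, then with high probability every sweep has $W\geq cN(k/N)^{1/n}$.
\end{prop}

\begin{proof}
Fix $x_0\in O$ and let $h=h(f(x_0))$, which tends to zero. Let $Q$ be a fixed, sufficiently small cube centred at $x_0$. By the continuity of $f$ and Lemma~\ref{lem:conc}, with high probability every $z\in B_{3h}(Q)$ satisfies
\begin{equation}\label{eqn:flat}
(1-r/3)h<\core_k^X(z)\leq(1+r/3)h,\qquad d(z,X)\leq rh/4.
\end{equation}
Divide $Q$ into $M^n$ cells of diameter at most $rh/2$, with $M$ minimal. For a vertex $x$, let $\phi(x)$ be the core distance of a nearest point of $X$ to $x$. Lemma~\ref{lem:waist} gives a family $\WW$ and a level, which we call $\epsilon$. By \eqref{eqn:flat}, $|\epsilon-h|\leq rh/3$.

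The centre of each cell of $\WW$ is pinned at scale $\epsilon$. The first condition holds because the points used at its vertices are within $rh/2\leq r\epsilon$ of the centre. The second follows from \eqref{eqn:flat} and $(1-r)(1+r/3)<1-r/3$. The centres form an $\epsilon/2$-connected set, and a constant proportion of them are at mutual distance at least $3\epsilon$. Corollary~\ref{cor:pinned} gives $W\geq ckM^{n-1}\geq cN(k/N)^{1/n}$.
\end{proof}

\subsection{Sweeps with few scales}

\begin{prop}\label{prop:few}
Suppose that $f$ is not constant on $O$ and $k\geq\log^2N$. There is a constant $C_1$ such that, with high probability, every sweep with
\[
1/t\geq C_1\big(\sqrt{(\log N)/k}+(k/N)^{1/n}\big)
\]
has $W\geq cN/t$.
\end{prop}

\begin{proof}
Choose a closed solid cylinder in $O$ and numbers $0<\lambda_0<\lambda_1$ such that $f<\lambda_0$ on one end of the cylinder and $f>\lambda_1$ on the other. We work on the event of Lemma~\ref{lem:conc} for $O$, $[\lambda_0,\lambda_1]$ and $\theta=1/4$.

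Given a sweep, let $\Delta=(\lambda_1-\lambda_0)/(2t+2)$. The $t$ numbers $h^{-1}(\epsilon_j)$ cut $[\lambda_0,\lambda_1]$ into at most $t+1$ intervals. Hence there are $[\lambda-\Delta,\lambda+\Delta]\subset[\lambda_0,\lambda_1]$ and a stage $i$ with
\[
\epsilon_{i-1}\leq h(\lambda+\Delta)<\epsilon:=h(\lambda-\Delta)\leq\epsilon_i.
\]
The closed subset $\{f=\lambda\}$ of the cylinder separates its ends. By the Phragm\'en--Brouwer property of convex sets \cite[Chapter II]{Wilder}, so does one of its components $\Sigma$. In particular, $\Sigma$ meets every segment that joins the ends parallel to the axis.

Take $s=c\Delta$, with $c$ so small that $B_{2s}(\Sigma)\subset O$ and $|f-\lambda|\leq\Delta/2$ there. The set $Z=B_s(\Sigma)$ is connected and has volume at least $c/t$. It therefore contains at least $c/(t\epsilon^n)$ points at mutual distance at least $3\epsilon$.

If $C_1$ is large, then $\sigma\leq\Delta/2$ and $3\epsilon\leq s$. Every $y\in B_{2\epsilon}(Z)$ then satisfies $\epsilon_{i-1}<\core_k^X(y)\leq\epsilon$ and $d(y,X)\leq\epsilon/4$. By \eqref{eqn:noise_kept}, $X\cap B_{2\epsilon}(Z)\subset X_i$. Lemma~\ref{lem:piece} gives $W\geq ck/(t\epsilon^n)\geq cN/t$.
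\end{proof}

\section{Finding large pieces using percolation}\label{sec:perc}

In this section we obtain the term $k^{-1/2}$ and complete the lower bound. Where $f$ is within a small multiple of $k^{-1/2}$ of $\lambda$, random fluctuations decide which points are core at scale $h(\lambda)$. To show that the pinned locations percolate in such a region, we
\begin{itemize}
\item replace the normalised neighbour counts by their Gaussian limit $\xi$;
\item prove that a local average of $\xi$ is unlikely to stay above a polynomially small positive level along a long path;
\item deduce that there are long paths that stay close to both signs of $\xi$;
\item transfer this to $X$ at one fixed size, and join the resulting paths along a level set of $f$.
\end{itemize}

\subsection{Crossings in the Gaussian limit}

Let $\omega$ be white noise on $\R^n$ and let
\[
\xi(z)=v_n^{-1/2}\int_{B_1(z)}d\omega.
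\]
This centred Gaussian field is stationary and isotropic, with variance one and nonnegative covariances. We only use its values on finite sets.

Identify $\R^2$ with $\R^2\times\{0\}$ and put $\tau=r/4$. For $m$ divisible by $4$, let $U\subset\R^2$ be the vertex set of the regular $m$-gon with centre $0$ and a vertex at $(\tau,0)$. For an edge $e$ of the lattice $\tau\Z^2$, with midpoint $x_e$, set
\[
g_e=\frac1m\sum_{u\in U}\xi(x_e+u).
\]
Then $g_e$ has variance at most one and depends only on $\omega$ in $B_2(x_e)$. Distinct translates of a nonzero, compactly supported $L^2$ function are linearly independent, as the Fourier transform shows. So any finite collection of distinct $\xi(z)$, or of distinct $g_e$, is a nondegenerate Gaussian vector.

For a large integer $R$, let $\Pi_R=[0,3\tau R]\times[0,\tau R]$. Let $\pi(\delta)$ be the probability that a path of edges with $g_e>\delta$ joins the two long sides of $\Pi_R$ inside $\Pi_R$. The proof of the next lemma follows \cite{MV} and \cite[Proposition 1.23]{DM}. We include it because we need the exponent to be independent of $m$.

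\begin{lem}\label{lem:sharp}
There is an absolute constant $\alpha\in(0,1)$ such that, for each $m$, there is $c>0$ with $\pi(\delta)\leq\exp(-c\delta R^\alpha)$ for all $\delta\geq0$ and all large $R$.
\end{lem}

\begin{proof}
Call $e$ open if $g_e>\delta$, and first take $\delta=0$. The open edges form a percolation that is invariant under the symmetries of the lattice. It is positively associated, because Gaussian variables with nonnegative covariances are associated \cite{Pitt}. It is also self-dual, because an edge and its dual have the same midpoint, and $\xi$ is stationary and symmetric. Hence squares are crossed with probability at least $1/2$.

For invariant, positively associated percolation, \cite[Theorem 1]{KST} bounds the probability of crossing a rectangle the long way from below by a function of the probability of crossing it the short way. This function is a homeomorphism of $[0,1]$ that depends only on the aspect ratio. Applied to the dual percolation, it gives $1-\pi(0)\geq c$. With association, it also shows that a square annulus whose radii have ratio $2$ contains a closed dual circuit with probability at least an absolute constant. The circuit events at radii $4^j$ are independent once $j$ exceeds a constant. Consequently, for an absolute $\alpha\in(0,1)$,
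\begin{equation}\label{eqn:arm}
\mathbb P(\text{an open path leads from a given vertex to distance }\tau j)\leq C(1+j)^{-\alpha}.
\end{equation}
By monotonicity, both \eqref{eqn:arm} and $1-\pi(\delta)\geq c$ hold for all $\delta\geq0$.

Let $E$ be the set of edges of $\Pi_R$. Write $G=(g_e)_{e\in E}$ as the sum of the independent contributions $G^S$ of $\omega$ in the unit grid cubes $S$ of $\R^n$. The vector $G^S$ vanishes outside the set $E_S$ of edges with $d(x_e,S)\leq2$. Let $\Inf(S)$ be the probability that resampling $G^S$ changes whether the crossing occurs. The OSSS inequality \cite{OSSS}, in the form for general product spaces used in \cite{MV,DM}, states that
\[
\pi(1-\pi)\leq\sum_S\Rev(S)\Inf(S)
\]
for any randomised algorithm that decides the crossing by revealing the $G^S$ one at a time. Here $\Rev(S)$ is the probability that $G^S$ is revealed.

Choose one of the $R+1$ horizontal lattice lines of $\Pi_R$ uniformly at random, and explore the open components in $\Pi_R$ that meet it. This decides the crossing. It reveals $G^S$ only if an endpoint of an edge of $E_S$ is joined to the line. Averaging \eqref{eqn:arm} over the lines gives $\Rev(S)\leq CR^{-\alpha}$, and so
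\begin{equation}\label{eqn:osss}
\sum_S\Inf(S)\geq cR^\alpha\pi(\delta).
\end{equation}

Let $\mathcal A\subset\R^E$ be the increasing set of vectors whose positive coordinates contain a crossing. The function $\Psi(y)=\mathbb P(G+y\in\mathcal A)$ is smooth, since $G$ is nondegenerate. Take $y=(-\delta,\dots,-\delta)$, so that $\pi(\delta)=\Psi(y)$.

Write $G^S=L\zeta$ with $\zeta$ a standard Gaussian vector. The rows of $L$ have norm at most one and vanish outside $E_S$. Condition on all other contributions, and let $\beta$ be the Gaussian measure of $\{\zeta:G+y\in\mathcal A\}$. The $s$-neighbourhood of this set is contained in $\{\zeta:G+y+s\mathbf 1_{E_S}\in\mathcal A\}$. By the Gaussian isoperimetric inequality \cite{Borell}, the latter has measure at least $\Phi(\Phi^{-1}(\beta)+s)$, where $\Phi$ is the normal distribution function. Since $\Phi'(\Phi^{-1}(\beta))\geq c\beta(1-\beta)$, Fatou's lemma gives
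\[
\sum_{e\in E_S}\partial_e\Psi(y)\geq c\,\mathbb E[\beta(1-\beta)]=\tfrac c2\Inf(S).
\]
Each $\partial_e\Psi$ is nonnegative and each edge lies in boundedly many $E_S$. Summing over $S$ and using \eqref{eqn:osss} gives $-\pi'(\delta)\geq cR^\alpha\pi(\delta)$, and the lemma follows.
\end{proof}

Now fix $m\geq2(n+1)/\alpha$. Call an edge $e$ \emph{mixed} if $\xi$ takes both a positive and a negative value on the finite set
\[
V_e=B_{2\tau}(x_e)\cap\bigcup_{e'}(x_{e'}+U),
\]
where $e'$ ranges over the edges of $\tau\Z^2$.

\begin{lem}\label{lem:mixed}
With probability $1-O(R^{1-n})$, a path of mixed edges joins the two short sides of $\Pi_R$ inside $\Pi_R$.
\end{lem}

\begin{proof}
Otherwise some dual path between the long sides crosses only edges that are not mixed. Consecutive crossed edges $e,e'$ satisfy $d(x_e,x_{e'})\leq\tau$, so $V_e$ contains both $x_e+U$ and $x_{e'}+U$. Almost surely, then, $\xi$ has one strict sign on the union of the sets $x_e+U$ along the path. By symmetry it suffices to treat the positive sign.

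Let $\delta=R^{-\alpha/2}$. The probability that such a dual path exists with $g_e>\delta$ throughout is at most $\pi(\delta)\leq\exp(-cR^{\alpha/2})$, by translating the dual lattice onto $\tau\Z^2$. If instead $g_e\leq\delta$ for some crossed edge, then $0<\xi\leq m\delta$ at all $m$ points of $x_e+U$. These $m$ values have a bounded joint density. The probability that this happens for some edge of $\Pi_R$ is thus at most $CR^2\delta^m\leq CR^{1-n}$.
\end{proof}

\subsection{Good blocks}

Given a scale $\epsilon$ and an integer $R\geq3/\tau$, put $b=\tau R\epsilon\geq3\epsilon$. A \emph{block} is a cube $D=\{b(v+x):x\in[0,1]^n\}$ with $v\in\Z^n$. Its \emph{slices} are its $(R+1)^{n-2}$ nonempty intersections with the planes $\R^2\times\{y\}$, $y\in\tau\epsilon\Z^{n-2}$. Each slice gives two rectangles, obtained by stretching it about its centre by a factor $3$ in the first or the second coordinate.

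We call $D$ \emph{good} if each of these rectangles is crossed the long way by a path in $\tau\epsilon\Z^n$ whose vertices are pinned at scale $\epsilon$. This depends only on $X\cap5D$. A family of blocks is \emph{connected} if it is connected through shared facets.

\begin{obs}\label{obs:blocks}
If there is a connected family of $\nu$ good blocks, then every sweep has $W\geq2^{-n}k\nu$.
\end{obs}

\begin{proof}
Consider all the crossings of the blocks. The two crossings of a slice meet in that slice. Crossings of neighbouring slices in different directions have intersecting projections to $\R^2$, so they pass within $\tau\epsilon$ of each other. If two blocks are adjacent in the first or second coordinate, a crossing of one in that direction meets a transverse crossing of the other. If they are adjacent in another coordinate, they share a slice.

The vertices of the crossings therefore form an $\epsilon/2$-connected set that meets every block of the family. Distinct blocks whose indices agree modulo $2$ are at distance at least $b\geq3\epsilon$. Now apply Corollary~\ref{cor:pinned}.
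\end{proof}

\begin{lem}\label{lem:good}
For each $\theta>0$ there are $R$, $k_0$ and $\delta_0>0$, depending only on $n$, $\eta$ and $\theta$, with the following property. If $k\geq k_0$, $\epsilon=h(\lambda)$ and $|f-\lambda|\leq\delta_0\lambda/\sqrt k$ on $5D$, then $D$ is good with probability at least $1-\theta$.
\end{lem}

\begin{proof}
Rescale so that $\epsilon=1$. Define mixed edges in the plane of each slice by translation. By Lemma~\ref{lem:mixed} we can fix $R$ so that, with probability at least $1-\theta/4$, all $2(R+1)^{n-2}$ rectangles of $D$ are crossed the long way by mixed edges. This event depends only on the signs of $\xi$ on a fixed finite set $V$.

First suppose that $X$ has constant intensity $k/v_n$ on $\R^n$. For $z\in V$ let $p(z)$ be the nearest point of $X$, and set
\[
\xi_k(z)=\big(|X\cap B_1(p(z))|-k\big)/\sqrt k.
\]
We claim that $(\xi_k(z))_{z\in V}$ converges in law to $(\xi(z))_{z\in V}$ as $k\to\infty$. With $z$ in place of $p(z)$, this is the central limit theorem. The distance $a=d(z,p(z))$ tends to zero in probability. Given $p(z)$ with $a\leq1/2$, the process is still Poisson outside $B_a(z)$, and both unit balls contain $B_a(z)$. The two counts then differ by the difference of two independent Poisson variables with a common mean $O(ka)$. This is $o(\sqrt k)$ in probability, which proves the claim.

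Next, with probability tending to one, no ball of radius $1-r$ centred in $5D$ contains more than $k$ points. To see this, enclose each such ball in one of finitely many fixed balls of radius $1-r/2$, and use the law of large numbers.

Hence, for $k\geq k_0$, the following hold together with probability at least $1-\theta/2$: the bound just stated, $d(z,p(z))\leq\tau$ for all $z\in V$, and the crossing event for the signs of $\xi_k$. If $\xi_k(z)>0$ then $\core_k^X(p(z))\leq1$, and if $\xi_k(z)<0$ then $\core_k^X(p(z))>1$. For $z\in V_e$, the point $p(z)$ is within $4\tau=r$ of both endpoints of $e$. So all vertices of the crossings are pinned, and $D$ is good.

Finally, Poisson processes on $5D$ with intensities $\iota$ and $\iota'$ are at total variation distance at most $\big(\int_{5D}(\sqrt\iota-\sqrt{\iota'})^2\big)^{1/2}$. After rescaling, our hypothesis says that the true intensity differs from $k/v_n$ by at most $\delta_0\sqrt k/v_n$. The distance is therefore at most $\delta_0(\vol(5D)/v_n)^{1/2}$, which is below $\theta/2$ for small $\delta_0$.
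\end{proof}

\subsection{Joining the blocks}

We use two results about site percolation on $\Z^n$. Deuschel and Pisztora \cite{DP} proved that for each $\kappa>0$ there are $p<1$ and $c>0$ with the following property. For independent percolation with parameter $p$ and all large $L$, a box of $L^n$ sites contains a connected set of more than $(1-\kappa)L^n$ open sites with probability at least $1-\exp(-cL^{n-1})$. Liggett, Schonmann and Stacey \cite{LSS} proved that a percolation with a fixed range of dependence dominates this independent one, provided each site is open with probability sufficiently close to one.

Goodness has a fixed range of dependence, measured in blocks. We may therefore fix $\theta=\theta(n)$, and with it $R$, $k_0$ and $\delta_0$, so that the following holds. If a cubical array of $L^n$ blocks satisfies the hypothesis of Lemma~\ref{lem:good}, then with probability at least $1-e^{-cL}$ it contains a connected family of more than $(1-2^{-n-1})L^n$ good blocks.

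\begin{prop}\label{prop:volume}
Let $k\geq k_0$. If $k\leq N^{2/(n+2)}/\log^2N$, then with high probability every sweep has $W\geq cN/\sqrt k$. If $f$ is constant on $O$, then with high probability every sweep has $W\geq cN$.
\end{prop}

\begin{proof}
Fix an axis-parallel cube $Q$ with $5Q\subset O$, and divide it into $M^n$ cells of side $s$. Take $M=\lceil C\sqrt k\,\rceil$ for the first assertion and $M=1$ for the second. Lemma~\ref{lem:waist}, applied to $f$, gives a level $\lambda$ and a family $\WW$. If $C$ is large, the Lipschitz condition gives $|f-\lambda|\leq\delta_0\lambda/\sqrt k$ on $5S$ for every $S\in\WW$.

Consider blocks at scale $\epsilon=h(\lambda)$ and let $L=\lfloor3s/b\rfloor-1$. We have $s/b\geq c(N/k)^{1/n}/M$, so in both cases the upper bound on $k$ implies $L/\log N\to\infty$. For each $S\in\WW$ choose an array of $L^n$ blocks inside $3S$. Its blocks satisfy $5D\subset5S$. By a union bound, with high probability every array contains a connected family of more than $(1-2^{-n-1})L^n$ good blocks.

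If $S,S'\in\WW$ touch, then $3S\cap3S'$ contains a cube of side $2s$. The two arrays share at least $(2s/b-4)^n\geq2^{-n}L^n$ blocks, so their families intersect. The union of all the families is therefore connected. Each block belongs to at most $3^n$ arrays, so the union has at least
\[
\tfrac12\,3^{-n}|\WW|L^n\geq\frac{c}{M\epsilon^n}\geq\frac{cN}{Mk}
\]
blocks. Observation~\ref{obs:blocks} gives $W\geq cN/M$.
\end{proof}

We can now state the lower bound in full.

\begin{thm}\label{thm:lower}
For $n\geq2$ and $\eta>0$ there is $k_0=k_0(n,\eta)$ with the following property. Let $X$ consist of $N$ independent samples from a density $f$ on $\R^n$ that is Lipschitz and bounded away from zero on an open ball $O$. Let $k_0\leq k\leq N/\log^{2n}N$. Then, with probability $1-O(N^{-1/2})$, all sweeps of $X$ with margin $\eta$ simultaneously satisfy
\begin{enumerate}
\item $W\geq cN/\sqrt k$, if $k\leq N^{2/(n+2)}/\log^2N$;
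\item $W\geq cN(k/N)^{1/n}$;
\item $W\geq cN$, if $f$ is constant on $O$;
\item $W\geq cN\Theta(t)/\log^3N$, where $t$ is the number of scales.
\end{enumerate}
In particular, $W\geq cN^{(n+1)/(n+2)}/\log N$. Here $c=c(n,\eta,f)>0$.
\end{thm}

\begin{proof}
Items (1) and (3) are Proposition~\ref{prop:volume}. Put $k_*=N^{2/(n+2)}/\log^2N$. If $k\leq k_*$, then $k^{-1/2}\geq(k/N)^{1/n}$, so (2) follows from (1). If $k>k_*$, then (2) is Proposition~\ref{prop:surface}. The last assertion follows from (1) when $k\leq k_*$ and from (2) otherwise.

For (4), write $w=k^{-1/2}+(k/N)^{1/n}$. If $k>k_*$, then $k^{-1/2}\leq(k/N)^{1/n}\log^2N$. Thus $W\geq cNw/\log^2N$ for every $k$, and only the term $1/t$ remains. If $f$ is constant on $O$, or if $k<\log^2N$, we already have $W\geq cN/\log N$. Otherwise either Proposition~\ref{prop:few} applies or $1/t\leq C_1w\sqrt{\log N}$. In each case (4) follows.
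\end{proof}

\section{Example: scales with which \texorpdfstring{$\SHDBS^*$}{S-HDBSCAN*} attains the bound}

We now show that Theorem~\ref{thm:lower} is sharp up to a factor $N^{o(1)}$, for the original rule $F$. By item (3) of that theorem, we must exclude densities with flat regions.

\begin{defn}\label{defn:steep}
Let $\psi\colon\R^n\to[0,1]$ be such that $\Omega=\{\psi<1\}$ is bounded and, for some $\Lambda\in\N$,
\begin{enumerate}
\item[(S1)] $\psi$ is $\Lambda$-Lipschitz;
\item[(S2)] for each $z$ and each $s\in[\psi(z),1]$ there is $z'$ with $\psi(z')=s$ and $d(z,z')\leq\Lambda(s-\psi(z))$;
\item[(S3)] $\vol\{s\leq\psi<s'\}\leq\Lambda(s'-s)$ for $0\leq s<s'\leq1$.
\end{enumerate}
A density $f$ is \emph{steep} if, for such a $\psi$, it vanishes outside $\Omega$ and equals $\lambda\circ\psi$ on $\Omega$, where $\lambda\colon[0,1]\to(0,\infty)$ is affine and strictly decreasing. We call $\psi(z)$ the \emph{height} of $z$.
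\end{defn}

The simplest example is $\psi(z)=\min\{1,|z|\}$. One can also take any piecewise linear $\psi$, with finitely many pieces, that has no flat piece and no local maximum in $\Omega$. Such a density may have any number of modes. Every steep density satisfies the hypothesis of Theorem~\ref{thm:lower}.

A natural choice of scales advances through the heights in small equal steps. However, each step leaves a shell of undeleted points behind, and all the shells end up in the last piece. We instead make a few of the steps longer, in a nested pattern. Later and larger scales then gather the shells into small groups, which the longer gaps keep apart, and delete most of each group.

\subsection{Choosing the scales}

Fix a steep $f$ and $T\in\N$, and write $\Theta=\Theta(T)$. With $K$ as in Lemma~\ref{lem:F}, let
\[
A=3\Lambda^2K^2,\qquad H=\big\lceil\exp\sqrt{\log N}\,\big\rceil,
\]
so that $H\geq20A$ for large $N$. Assume for now that $\Theta\leq H^{-2}$, which implies $k\geq\log^2N$. Let $J\geq1$ be the largest integer with $H^{-J}\geq H\Theta$, and put $\ell_j=H^{j-J}$. Since $\Theta\geq N^{-1/n}$,
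\begin{equation}\label{eqn:params}
H\Theta\leq\ell_0<H^2\Theta,\qquad J\leq\sqrt{\log N}.
\end{equation}

We define partitions $\PP_J,\dots,\PP_0$ of $[0,1]$, starting from $\PP_J=\{[0,1]\}$. To obtain $\PP_j$, divide each interval of $\PP_{j+1}$ into one \emph{long} interval of length $A\ell_j$, placed at its left end, followed by \emph{short} intervals of length $\ell_j$. This is possible because the intervals of $\PP_{j+1}$ have length $H\ell_j$ or $AH\ell_j$. Let $E_j$ be the set of endpoints of $\PP_j$, all of which are multiples of $\ell_j$. Write $E_0=\{0=s_0<\dots<s_\nu=1\}$.

Let $\epsilon(s)=h(\lambda(s))$ and $\gamma_j=3\Lambda K\ell_j$. Our scales are
\begin{equation}\label{eqn:scales}
\epsilon(s_1)<\dots<\epsilon(s_\nu)<\gamma_0<\dots<\gamma_{J-1}.
\end{equation}
They increase because $\epsilon(1)\leq C\Theta=o(\ell_0)$. Their number is at most $H^J+J\leq2T/H\leq T$.

Put $u=\ell_0/20$. By \eqref{eqn:params}, both $\epsilon(1)$ and $\sqrt{(\log N)/k}$ are $o(u)$. We may thus assume that
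\begin{equation}\label{eqn:small}
\Lambda(K+1)\epsilon(1)\leq u.
\end{equation}
By Lemma~\ref{lem:conc}, with high probability, for all $s\in[0,1]$ and $z\in\Omega$,
\begin{align}
\psi(z)\geq s+u&\ \Longrightarrow\ \core_k^X(z)>\epsilon(s),\label{eqn:out}\\
\psi(z)\leq s-u&\ \Longrightarrow\ \core_k^X(z)\leq\epsilon(s)\text{ and }d(z,X)\leq\epsilon(s)/K.\label{eqn:in}
\end{align}
By (S3) and the Chernoff bound, with high probability each of the $H^J$ sets $\{j\ell_0\leq\psi<(j+1)\ell_0\}$ contains at most $CN\ell_0$ points of $X$. We work on these events from now on.

\subsection{Piece sizes at each stage}

Run $\SHDBS^*$ with the scales \eqref{eqn:scales}, and let $Y_j=X_{\nu+1+j}$. Thus $Y_{j+1}=F(Y_j,\gamma_j)$, and $Y_J$ is the last piece. For $s\in E_j$, the \emph{shell} of $Y_j$ at $s$ is $\{y\in Y_j:|\psi(y)-s|\leq\ell_j/10\}$.

\begin{lem}\label{lem:shells}
The pieces of the first $\nu$ stages have at most $CN\ell_0$ points. Moreover, for $0\leq j\leq J$,
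\begin{enumerate}
\item $Y_j$ is the union of its shells;
\item each shell of $Y_j$ has at most $C(4A+1)^jN\ell_0$ points, with $C$ independent of $j$;
\item if $\psi(z)$ is the midpoint of an interval $I\in\PP_j$ other than the rightmost one, then $\core_k^{Y_j}(z)\leq2\Lambda|I|$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $1\leq i\leq\nu$. By \eqref{eqn:out} and \eqref{eqn:noise_kept}, $X_i$ contains every point of $X$ of height at least $s_{i-1}+u$. Suppose that $p\in X_i$ has height in
\[
\mathcal G_i=[s_{i-1}+2u,\ s_i-2u].
\]
By \eqref{eqn:small}, the heights in $B_{(K+1)\epsilon_i}(p)$ lie in $[s_{i-1}+u,s_i-u]$, so $X_i$ and $X$ agree on this ball. By \eqref{eqn:in} and Lemma~\ref{lem:F}(3), $p$ is deleted. Thus $X_{i+1}$ has no heights in $\mathcal G_1\cup\dots\cup\mathcal G_i$. This gives (1) and (2) for $j=0$.

A piece of stage $i$ is $\epsilon_i$-connected, and a step of length $\epsilon_i$ changes the height by at most $u$. So the piece cannot cross any of $\mathcal G_1,\dots,\mathcal G_{i-1}$, each of which has length at least $16u$. By \eqref{eqn:out}, its heights are at most $s_i+2u$. They therefore lie in an interval of length at most $A\ell_0+4u$, and the piece has at most $CN\ell_0$ points.

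To prove (3) for $j=0$, let $I=[s_{i-1},s_i]$ with $i<\nu$. By (S2) there is $z'$ of height $s_i+\ell_0/2\leq1-u$ with $d(z,z')\leq\Lambda|I|$. By \eqref{eqn:in}, the ball $B_{\epsilon(1)}(z')$ contains more than $k$ points of $X$. They have height at least $s_i+u$, so they all belong to $X_{i+1}$. Hence $\core_k^{X_{i+1}}(z)\leq\Lambda|I|+\epsilon(1)\leq2\Lambda|I|$. As $X_{i+1}$ has no heights in $\mathcal G_i$, we have $d(z,X_{i+1})\geq8u/\Lambda>\epsilon(1)$. By Lemma~\ref{lem:F}(2), the core distance of $z$ does not change during stages $i+1,\dots,\nu$.

Now assume (1)--(3) for some $j<J$, and note that
\begin{equation}\label{eqn:gamma}
\Lambda K\gamma_j=A\ell_j.
\end{equation}
Suppose that the height of $p\in Y_j$ is more than $2A\ell_j$ from $E_{j+1}$, and let $z\in B_{K\gamma_j}(p)$. By \eqref{eqn:gamma}, $\psi(z)$ is more than $A\ell_j$ from $E_{j+1}$. So $[\psi(z),\psi(z)+\ell_j]$ contains the midpoint of a short interval of $\PP_j$ other than the rightmost one. By (S2) and (3),
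\[
d(z,Y_j)\leq\core_k^{Y_j}(z)\leq3\Lambda\ell_j=\gamma_j/K.
\]
Lemma~\ref{lem:F}(3) shows that $p$ is deleted. All heights in $Y_{j+1}$ are thus within $2A\ell_j\leq\ell_{j+1}/10$ of $E_{j+1}$, which proves (1) for $j+1$. It also follows that each shell of $Y_{j+1}$ lies in the union of at most $4A+1$ shells of $Y_j$, which proves (2).

For (3), let $\psi(z)$ be the midpoint of $I\in\PP_{j+1}$, not the rightmost interval. Let $I'$ be the long interval of $\PP_j$ that begins where $I$ ends. By (S2) there is $z'$ whose height is the midpoint of $I'$, with $d(z,z')\leq\Lambda(|I|+A\ell_j)/2$. By (1) and \eqref{eqn:gamma},
\[
d(z',Y_j)\geq(A/2-1/10)\ell_j/\Lambda>\gamma_j.
\]
Lemma~\ref{lem:F}(2) and the induction hypothesis give $\core_k^{Y_{j+1}}(z')\leq2\Lambda A\ell_j$. Therefore $\core_k^{Y_{j+1}}(z)\leq\Lambda(|I|+5A\ell_j)/2\leq2\Lambda|I|$.
\end{proof}

\begin{thm}\label{thm:upper}
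Let $X$ consist of $N$ independent samples from a steep density $f$, and let $k,T\in\N$. There is a deterministic sequence of at most $T$ scales with which, with probability $1-O(N^{-1/2})$, $\SHDBS^*$ has width
\[
W\leq N\Theta(T)\exp\big(C\sqrt{\log N}\big).
\]
In particular, for $k_0\leq k\leq N/\log^{2n}N$ and with the same probability, the least width achievable with at most $T$ scales is
\[
N^{1+o(1)}\Big(\frac1T+\frac1{\sqrt k}+\Big(\frac kN\Big)^{1/n}\Big).
\]
This holds both for $\SHDBS^*$ and for the class of all sweeps with a fixed margin $\eta\in(0,1/2]$.
\end{thm}

\begin{proof}
If $\Theta>H^{-2}$, any single scale suffices, since $W\leq N$. Otherwise use the scales \eqref{eqn:scales}. Lemma~\ref{lem:shells} bounds the pieces of the first $\nu$ stages.

A piece at scale $\gamma_j$ is a $\gamma_j$-connected subset of $Y_j$. By \eqref{eqn:gamma}, a step of length $\gamma_j$ changes the height by at most $A\ell_j/K<(A-1/5)\ell_j$. By Lemma~\ref{lem:shells}(1), the piece cannot cross a long interval of $\PP_j$, so it meets at most $AH$ shells. The last piece $Y_J$ consists of two shells. By Lemma~\ref{lem:shells}(2) and \eqref{eqn:params},
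\[
W\leq CAH(4A+1)^JN\ell_0\leq CH^3(4A+1)^{\sqrt{\log N}}N\Theta\leq N\Theta\exp\big(C\sqrt{\log N}\big).
\]
The matching lower bound is Theorem~\ref{thm:lower}(4), since $\SHDBS^*$ has margin $1/2$.
\end{proof}

\subsection{Final remarks}

The constant $k_0$ comes from a limit theorem and we have not estimated it. Theorem~\ref{thm:lower} therefore makes no claim about small $k$, or about a specific value such as the $k=1{,}900$ used in \cite{GS}. We also leave open the case of margin exactly zero, and whether a superpolylogarithmic factor is needed in Theorem~\ref{thm:upper}.

The lower bound concerns procedures whose pieces contain whole clusters of the surviving points. Among those with a fixed positive margin, on steep densities, neither other scales nor thinner collars improve on \eqref{eqn:scales} by a power of $N$. The bound does not cover procedures that cut through clusters, for instance by position, and these remain a possible route to smaller pieces.

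\end{document}
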